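# On a short proof of the atom bound for diagnosing convergence in MCMC setups

Claude

*Autonomous unpublished manuscript*

**Abstract:** Romaniuk (2007) bounded the $\ell^1$ distance between the law of a finite ergodic Markov chain and its stationary distribution in terms of visits to an atom. We derive this bound from one linear recursion, without the last-exit decomposition or the excursion formula for the stationary distribution. The printed statement omits a term that is present in its proof, and it is false without that term. We prove the complete inequality for finite irreducible chains and show that the printed right-hand side still bounds half of the $\ell^1$ distance. We also derive explicit stopping conditions under geometric bounds on the visits to the atom.

**Keywords:** convergence diagnosis, Markov Chain Monte Carlo, atom, killed chain, total variation distance.

## 1. Introduction

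MCMC (*Markov Chain Monte Carlo*) algorithms sample from a distribution $\pi$ by running a Markov chain for which $\pi$ is stationary (see, e.g., Robert and Casella, 2004). Their user must decide after how many steps $n_{\mathrm{stat}}$ the law of the chain is near $\pi$, and how long to continue afterwards. We consider only the first question.

Romaniuk (2007) answered it for finite chains with a known *atom*. His main result, Lemma 4, is a non-asymptotic bound on the distance to $\pi$, and his Lemma 5 turns it into a condition for $n_{\mathrm{stat}}$. We write (R28), (R35), etc. for the formulas of that paper. One correction is necessary. The inner sum in the statement (R28) starts at $k=1$, while in the last line of its proof, (R35), it starts at $k=0$. The version with $k=1$ is false, so we prove the version with $k=0$.

The usual proof of such bounds is the *regenerative decomposition* (see Meyn and Tweedie, 2009, Chapter 13; Douc et al., 2018, Chapter 8). Trajectories are partitioned according to their first and last visits to the atom. Separately, a representation theorem expresses $\pi$ as a series over one excursion from the atom. This series is then cut in two, and its first part is matched with the sum over trajectories. Romaniuk follows this route, which is also used by Baxendale (2005), Bednorz (2013) and DuPre (2023). Chevyrev and Korepanov (2025) obtain the decomposition from an auxiliary chain that records the time since the last visit.

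Our starting point is the splitting of the transition matrix into a rank-one part and a remainder, which belongs to the theory of Nummelin (1984). It is a known way to expand the powers of the matrix and, separately, the distribution $\pi$ (see also Hervé and Ledoux, 2020, 2023). We apply it directly to the *error*, which we extend to negative times so that it satisfies one recursion on all the integers. The resulting identity is the difference of the two classical expansions, so only the derivation is offered as new.

This derivation is simpler in three respects. Firstly, no representation theorem for $\pi$ is needed, only the equation $\pi P=\pi$. Secondly, there is no last-visit time, auxiliary chain or coupling. Thirdly, there are no series to match, because the two terms that describe the chain after its first visit arise as a single sum.

Section 2 fixes the notation. Section 3.1 gives the recursion, Section 3.2 proves the bound, and Section 3.3 deduces conditions for $n_{\mathrm{stat}}$. The example in Section 4 shows why the printed statements need correction. Section 5 concludes.

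## 2. Basic definitions

Let $(X_i)_{i\ge0}$ be an irreducible Markov chain on a finite space $\mathcal X$, with transition matrix $P$ and stationary distribution $\pi$. Aperiodicity is not required. Signed measures are row vectors with the norm $\|\lambda\|=\sum_y|\lambda(y)|$, and $\Pr_x^n$ is the law of $X_n$ given $X_0=x$.

**Definition 1** *A nonempty set $\mathcal A\subset\mathcal X$ is an* atom *if all the rows $P(y,\cdot)$ with $y\in\mathcal A$ are equal to one distribution $\nu$.*

Fix an atom $\mathcal A$ and let $\zeta=\min\{i\ge1:X_i\in\mathcal A\}$. The symbols $\Pr_{\mathcal A}$ and $\mathbb E_{\mathcal A}$ refer to the chain started at any point of $\mathcal A$. Put
$$
p=\pi(\mathcal A),\qquad t_l=\Pr\nolimits_{\mathcal A}(\zeta\ge l),\qquad 
u_k=\begin{cases}\Pr_{\mathcal A}(X_k\in\mathcal A),&k\ge0,\\ 0,&k<0.\end{cases}
$$
In particular, $u_0=1$.

## 3. Proposal for a simpler proof

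### 3.1. Introducing the killed chain

Let $Q$ be the matrix $P$ with the rows indexed by $\mathcal A$ replaced by zeros. By Definition 1, every row vector $\lambda$ satisfies
$$
\lambda P=\lambda Q+\lambda(\mathcal A)\,\nu. \tag{1}
$$
If $X_0$ has law $\lambda$, then $\|\lambda Q^l\|$ is the probability that $X_0,\dots,X_{l-1}$ all avoid $\mathcal A$. Hence
$$
\|\nu Q^{l-1}\|=t_l,\qquad \lim_{l\to\infty}\|\pi Q^l\|=0. \tag{2}
$$
The limit holds because a finite irreducible chain visits $\mathcal A$ almost surely.

**Lemma 1** *For every $m\ge1$,*
$$
\nu P^{m-1}-\pi=\sum_{l\ge1}(u_{m-l}-p)\,\nu Q^{l-1}. \tag{3}
$$

*Proof.* Put $d_k=\nu P^{k-1}-\pi$ for $k\ge1$ and $d_k=-\pi$ for $k\le0$. Then
$$
d_{k+1}=d_kQ+(u_k-p)\,\nu\qquad\text{for all }k\in\mathbb Z. \tag{4}
$$
For $k\ne0$ this is (1), since $d_{k+1}=d_kP$ and $d_k(\mathcal A)=u_k-p$. For $k=0$ we have $d_1=d_0P+\nu=d_0Q+(1-p)\nu$. Applying (4) $L\ge m$ times gives
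$$
d_m=-\pi Q^L+\sum_{l=1}^{L}(u_{m-l}-p)\,\nu Q^{l-1}.
$$
Let $L\to\infty$ and use (2). ■

### 3.2. Bound for the initial chain

The following is Lemma 4 of Romaniuk (2007), with the term $k=0$ restored.

**Theorem 1** *Let $\mathcal A$ be an atom of a finite irreducible chain. For all $x\in\mathcal X$ and $n\ge1$,*
$$
\|\Pr\nolimits_x^n-\pi\|\le 2\Pr\nolimits_x(\zeta\ge n)+\sum_{j=0}^{n-1}\Pr\nolimits_x(\zeta=j)\,b_{n-j}, \tag{5}
$$
*where*
$$
b_m=\sum_{k=0}^{m-1}|u_k-p|\,t_{m-k}+p\,\mathbb E_{\mathcal A}(\zeta-m)_+ . \tag{6}
$$

*Proof.* Take norms in (3). Since $u_{m-l}=0$ for $l>m$ and $\sum_{l>m}t_l=\mathbb E_{\mathcal A}(\zeta-m)_+$, we get
$$
\|\nu P^{m-1}-\pi\|\le\sum_{l\ge1}|u_{m-l}-p|\,t_l=b_m .
$$
Given $\zeta=j<n$, the law of $X_n$ is $\nu P^{n-j-1}$ by the Markov property, so it lies within $b_{n-j}$ of $\pi$. Given $\zeta\ge n$, it lies within $2$ of $\pi$, as every distribution does. Averaging over these cases gives (5), by convexity of the norm. ■

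This completes the proof of the main result. The rest of the paper relates it to the formulas as printed.

Let $b'_m=b_m-(1-p)t_m$ be the expression (6) without the term $k=0$. The right-hand side of (R28) is that of (5) with $b'$ in place of $b$. It remains a valid bound for the other common normalization of total variation, $\sup_{\mathcal B}|\Pr_x^n(\mathcal B)-\pi(\mathcal B)|=\frac12\|\Pr_x^n-\pi\|$.

**Remark 1** *Under the assumptions of Theorem 1,*
$$
\tfrac12\|\Pr\nolimits_x^n-\pi\|\le \Pr\nolimits_x(\zeta\ge n)+\sum_{j=0}^{n-1}\Pr\nolimits_x(\zeta=j)\,b'_{n-j}. \tag{7}
$$

*Proof.* Summing the coordinates in (3) gives $\sum_{l\ge1}(u_{m-l}-p)t_l=0$. The term $l=m$, which equals $(1-p)t_m$, is therefore at most the sum of the absolute values of the others, which equals $b'_m$. Thus $b_m\le2b'_m$, and (7) follows from (5). ■

### 3.3. Finding the value of $n_{\mathrm{stat}}$

For positive $M_1,M_2,M_3$ and pairwise distinct $r_1,r_2,r_3>1$, put
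$$
\begin{aligned}
B_n(c)={}&\frac{2M_3r_3^{1-n}}{r_3-1}
+c\,\frac{M_2M_3r_3(r_3^{-n}-r_2^{-n})}{(r_2-1)(r_2-r_3)}\\
&+\frac{M_1M_2M_3}{r_2-r_1}\left(\frac{r_1r_3(r_3^{-n}-r_1^{-n})}{r_1-r_3}+\frac{r_2r_3(r_3^{-n}-r_2^{-n})}{r_3-r_2}\right).
\end{aligned}
$$
This expression increases with $c$. The stopping conditions (R39) and (R40) are $B_n(1)\le\varepsilon_1$ and $B_n(p)\le\varepsilon_1$, respectively.

**Lemma 2** *In the setting of Theorem 1, assume that for all $k\ge1$*
$$
|u_k-p|\le M_1r_1^{-k},\qquad t_k\le M_2r_2^{-k},\qquad \Pr\nolimits_x(\zeta=k)\le M_3r_3^{-k}. \tag{8}
$$
*Then for all $n\ge1$*
$$
\|\Pr\nolimits_x^n-\pi\|\le B_n\bigl(p+(1-p)(r_2-1)\bigr),\qquad 
\tfrac12\|\Pr\nolimits_x^n-\pi\|\le B_n(p). \tag{9}
$$
*In particular, $\|\Pr_x^n-\pi\|\le B_n(1)$ if $r_2\le2$.*

*Proof.* Summing geometric series gives $\Pr_x(\zeta\ge n)\le M_3r_3^{1-n}/(r_3-1)$ and
$$
b'_m\le p\,\frac{M_2r_2^{-m}}{r_2-1}+M_1M_2\,\frac{r_1^{1-m}-r_2^{1-m}}{r_2-r_1}.
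$$
Since $b_m-b'_m\le(1-p)M_2r_2^{-m}$, the same estimate holds for $b_m$ with the factor $p$ replaced by $p+(1-p)(r_2-1)$. Insert these estimates into (5) and (7), and apply
$$
\sum_{j=0}^{n-1}r_3^{-j}r^{-(n-j)}=\frac{r_3(r_3^{-n}-r^{-n})}{r-r_3}
$$
with $r=r_1$ and $r=r_2$. This gives (9). Finally, $p+(1-p)(r_2-1)\le1$ when $r_2\le2$. ■

Thus, under (8), both printed stopping conditions are valid for the distance $\frac12\|\cdot\|$. For the distance $\|\cdot\|$, condition (R39) is valid unchanged when $r_2\le2$. This range includes the values $1.0941$ and $1.14385$ used in Romaniuk's computations.

For the distance $\|\cdot\|$ we do not prove (R40), or (R39) with $r_2>2$. Their published derivation rests on the misprinted (R28), and the first bound in (9) replaces them.

## 4. Example of application

Take $0<\alpha<1$ and
$$
\mathcal X=\{1,2\},\qquad P=\begin{pmatrix}1-\alpha&\alpha\\1&0\end{pmatrix},\qquad \mathcal A=\{1\},\qquad x=2 .
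$$
The chain is irreducible and aperiodic, $p=1/(1+\alpha)$, and $\Pr_x(\zeta=1)=1$. The second eigenvalue of $P$ is $-\alpha$, so
$$
u_k-p=(1-p)(-\alpha)^k\quad(k\ge0),\qquad \|\Pr\nolimits_x^n-\pi\|=2p\alpha^n .
$$

For $n=2$ the distance is $2p\alpha^2$. The right-hand side of (5) is $b_1=2p\alpha$, while that of (R28) is $b'_1=p\alpha$. Hence (R28) fails whenever $\alpha>1/2$. For $\alpha=3/4$ it would assert that $9/14\le6/14$. Letting $\alpha\to1$ shows that the right-hand sides of (5) and (7) cannot be multiplied by a universal constant smaller than one.

The example also explains why the first condition in (8) concerns the whole atom, as in (R64). The pointwise condition (R8), namely $|P^k(y,z)-\pi(z)|\le M_1r_1^{-k}$ for $y,z\in\mathcal A$, agrees with it for a one-point atom. For larger atoms, imposing the pointwise condition for $k\ge1$ is not sufficient.

To see this, take $\alpha=3/4$ and replace state $1$ by $N$ copies, one of which is chosen uniformly at each visit. Let $\mathcal A$ consist of these copies. The pointwise condition holds with $M_1=1/N$ and $r_1=4/3$. The other conditions in (8) hold with $M_2=4$, $r_2=2$ and $M_3=r_3=3$. Then
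$$
\lim_{N\to\infty}B_{10}(1)=36\cdot2^{-10}-27\cdot3^{-10}<0.04,
$$
whereas $\|\Pr_x^{10}-\pi\|=\frac87\left(\frac34\right)^{10}>0.06$ for every $N$.

## 5. Concluding remarks

The atom bound follows by iterating the recursion (4), taking norms and conditioning on the first visit to the atom. The two parts of (6) are the contributions of the nonnegative and the negative times in this recursion. The term missing from (R28) is the contribution of time zero.

Finiteness and irreducibility served only to provide $\pi$ and the limit in (2). With kernels in place of matrices and $\|\lambda\|=|\lambda|(\mathcal X)$, the same proofs apply on any measurable state space, provided that the chain has an atom and a stationary distribution with $\Pr_\pi(\zeta<\infty)=1$. As in the original method, the constants in (8) have to be obtained separately.

## References

Baxendale, P.H. (2005) Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* **15**, 700–738.

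Bednorz, W. (2013) The Kendall theorem and its application to the geometric ergodicity of Markov chains. *Applicationes Mathematicae* **40**, 129–165.

Chevyrev, I. and Korepanov, A. (2025) Rates of memory loss for null recurrent Markov chains. arXiv:2501.10169.

Douc, R., Moulines, E., Priouret, P. and Soulier, P. (2018) *Markov Chains*. Springer, Cham.

DuPre, C. (2023) Yet another quantitative Harris theorem. arXiv:2303.04239.

Hervé, L. and Ledoux, J. (2020) $V$-geometrical ergodicity of Markov kernels via finite-rank approximations. *Electron. Commun. Probab.* **25**, no. 23.

Hervé, L. and Ledoux, J. (2023) Rate of convergence of Nummelin-type representation of the invariant distribution of a Markov chain via the residual kernel. *Electron. Commun. Probab.* **28**, no. 58.

Meyn, S.P. and Tweedie, R.L. (2009) *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

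Nummelin, E. (1984) *General Irreducible Markov Chains and Non-Negative Operators*. Cambridge University Press.

Robert, C.P. and Casella, G. (2004) *Monte Carlo Statistical Methods*, 2nd ed. Springer, New York.

Romaniuk, M. (2007) On some method for diagnosing convergence in MCMC setups via atoms and renewal sets. *Control and Cybernetics* **36**, 4.
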